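# A Free Plotkin Bound for Optical Fiber MIMO Channels With Proportional Blocklength

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fibers with many strongly coupled modes are described by the Jacobi multiple-input multiple-output (MIMO) channel. Zhang, Xu, Song, and Debbah bounded its optimal error probability near capacity, using a spherical Gaussian codebook, when the blocklength $L$ and the numbers $M$, $N$, $n$ of transmit, receive, and available channels grow proportionally with $M+N\le n$. We ask how far the error probability can be reduced in this regime by lowering the rate and changing the codebook.

For $L=M$, we determine the optimal error exponent at every signal-to-noise ratio (SNR), in the limit where the dimensions grow and the rate then tends to zero. The converse is a matrix Plotkin bound: every large energy-constrained square codebook of positive rate has two codewords whose difference has a spectrum no better, in the sense of majorization, than that of two Haar unitary codewords. The optimal exponent is strictly above that of the Gaussian codebook. It is strictly below that of slowly growing codebooks, so the zero-rate continuity known for memoryless channels fails. At high SNR the two gaps tend to 1.33 dB and 3.01 dB.

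For $L>M$, we obtain two-sided bounds that show the same discontinuity, and we determine the exponent up to a vanishing error at high SNR. For Rayleigh channels we determine it exactly for all $L\ge M$.

## I. Introduction

Multicore and multimode fibers carry many spatial channels at once, and crosstalk joins them into one MIMO link [1]. Under lossless propagation and strong coupling, the transfer matrix is modeled as a Haar unitary matrix of size $n$. A system that excites $M$ channels and detects $N$ sees an $N\times M$ block of it. This is the Jacobi channel of Dar *et al.* [2], whose large-system outage probability was computed by Karadimitrakis *et al.* [3].

Outage probability describes infinitely long codewords. To capture short ones, Hoydis *et al.* [4] let the blocklength $L$ grow in proportion to $M$ over Rayleigh channels. Zhang *et al.* [5] treated the Jacobi channel in this regime. At the rate $\overline C+r/\sqrt{ML}$, where $\overline C$ is the ergodic capacity per transmit channel and $r\le0$, they placed the limiting optimal error probability in the interval
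$$
\Big[\Phi\big(r/\sqrt{\Xi_-}\big),\ \Phi\big(r/\sqrt{\Xi_+}\big)\Big]. \tag{1}
$$
Here $\Phi$ is the normal distribution function and $\Xi_\pm$ are explicit variances. The upper end comes from the spherical Gaussian codebook. They also compared it with the Gallager exponents for Gaussian inputs [6], [7].

One can try to get below this upper bound by lowering the rate and by changing the codebook. At a fixed rate $R$ below capacity, the error probability decays exponentially in $ML$. The best exponent available at positive rates is its limit as $R\downarrow0$, called the zero-rate reliability. For discrete memoryless channels whose zero-error capacity is zero, Shannon, Gallager, and Berlekamp [8] found this limit by Plotkin-type averaging. It equals the limit, as $G\to\infty$, of the best exponent with $G$ codewords.

In a MIMO channel, the probability of confusing two codewords depends on the singular values of their difference [9]. Plotkin averaging controls only the sum of their squares. The resulting bound is met when all singular values are equal, as in orthogonal designs [10]. Packing and linear programming bounds on the trace and determinant of the difference are known for unitary constellations [11], [12]. We know of no published converse that is tight at low positive rates in the proportional regime.

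*Challenges:* The pairwise error probability of the Jacobi channel is a spherical integral, so controlling a trace or a determinant is not enough. The whole spectrum must be controlled, for codebooks with no symmetry. Moreover, arbitrarily large codebooks with flat difference spectra exist when $M$ is large. A sharper converse must therefore use the fact that the rate is positive.

*Contributions:* The results concern $L\ge M$ and, for the Jacobi channel, $M+N\le n$.

(i) We bound, for some pair in every large codebook of positive rate, all partial sums of the squared singular values of the difference. For $L=M$ the bound is given by the arcsine law and is sharp.

(ii) For $L=M$, we determine the zero-rate reliability of the Jacobi channel at every SNR and show that the Gaussian codebook misses it. For all $L\ge M$, we show that it is strictly below the exponent of slowly growing codebooks.

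(iii) For all $L\ge M$, we give closed forms for its high SNR expansion and for the zero-rate reliability of the Rayleigh channel.

Several ideas are borrowed. Unitary codewords are standard [13]. Approximate freeness with amalgamation is known for structured random matrices [14], [15], whereas we extract it from an arbitrary codebook. The extraction uses Marton's entropy argument [16] and is close in spirit to Austin's decomposition into concentrated measures [17]. We then use operator-valued subordination [18], with weights suggested by the stability theory of the matrix Dyson equation [19]. Building Markov kernels from analytic maps follows Biane [20]. The positive definite kernel in Appendix C is Hua's [21].

*Paper Outline:* Section II sets up the problem, Section III states the results, Section IV evaluates them, and Section V concludes. The proofs are in the appendices.

*Notations:* $\operatorname{Tr}$ is the trace and $\operatorname{tr}$ is the trace divided by the dimension. $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $\|\mathbf A\|_2^2=\operatorname{tr}\mathbf A^H\mathbf A$. We write $\underline x=x-\mathbb Ex$, $\jmath=\sqrt{-1}$, and $\operatorname{Im}\mathbf A=(\mathbf A-\mathbf A^H)/2\jmath$. The open half-planes are $\mathbb C^\pm$, relative entropy is $\mathrm{KL}$, and $\delta_s$ is the point mass at $s$. ESD stands for empirical spectral distribution.

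## II. System Model and Problem Formulation

### A. System Model

We use the model of [5]. A codeword $\mathbf S\in\mathbb C^{M\times L}$ is received as
$$
\mathbf Y=\mathbf H\mathbf S+\sigma\mathbf W, \tag{2}
$$
where $\mathbf W$ has independent $\mathcal{CN}(0,1)$ entries. The matrix $\mathbf H$ is an $N\times M$ block of an $n\times n$ Haar unitary matrix and is known only to the receiver. For $M+N\le n$, its density on $\{\|\mathbf H\|<1\}$ is [22]
$$
\frac{\Lambda}{\pi^{MN}}\det(\mathbf I-\mathbf H^H\mathbf H)^{n-M-N},\qquad \Lambda=\prod_{j=1}^M\prod_{i=0}^{N-1}(n-i-j). \tag{3}
$$
Put $y_1=N/n$, $y_2=M/n$, $c=N/M$, $\beta=L/M$, and $\theta=1/(4\sigma^2)$. These quantities stay fixed as $M\to\infty$.

### B. Optimal Average Error Probability

A codebook $\mathbf S_1,\dots,\mathbf S_G$ must satisfy
$$
\|\mathbf S_i\|_F^2\le ML\quad\text{for all }i. \tag{4}
$$
Let $P_{\rm e}^*(R)$ be the infimum of the average error probability $P_{\rm e}$ over all codes with $G\ge e^{MLR}$. Define
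$$
E_{\inf}(R)=\liminf_{M\to\infty}\frac{-\log P_{\rm e}^*(R)}{ML},\qquad E_{\sup}(R)=\limsup_{M\to\infty}\frac{-\log P_{\rm e}^*(R)}{ML}. \tag{5}
$$

### C. Pairwise Distance and Error Bounds

The normalized Bhattacharyya distance between messages $i$ and $j$ is $\mathcal D_M(\mathbf A_{ij})$, where
$$
\mathbf A_{ij}=\frac{(\mathbf S_i-\mathbf S_j)(\mathbf S_i-\mathbf S_j)^H}{L},\qquad \mathcal D_M(\mathbf A)=-\frac1{ML}\log\mathbb E\,e^{-\theta L\operatorname{Tr}\mathbf H\mathbf A\mathbf H^H}. \tag{6}
$$
The optimal test between the two messages has average error $\mathbb E\,\Phi(-x)$, with $x=\|\mathbf H(\mathbf S_i-\mathbf S_j)\|_F/(\sqrt2\sigma)$. For $x\ge0$,
$$
\frac{e^{-x^2/2}}{\sqrt{2\pi}(1+x)}\le\Phi(-x)\le e^{-x^2/2}.
$$
Under maximum likelihood decoding, the union bound gives
$$
P_{\rm e}\le G\exp\Big(-ML\min_{i\ne j}\mathcal D_M(\mathbf A_{ij})\Big). \tag{7}
$$
Call a message *good* if its conditional error probability is at most $2P_{\rm e}$. At least half of the messages are good. For any decoder and any two good messages,
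$$
P_{\rm e}\ge\frac{1}{CM}\exp\big(-ML\,\mathcal D_M(\mathbf A_{ij})\big), \tag{8}
$$
with $C$ independent of $M$ and of the code. Indeed, the decreasing functions $e^{-x^2/2}$ and $1/(1+x)$ are positively correlated, and $\mathbb Ex=O(M)$.

The function $\mathcal D_M$ is concave and increasing, and it depends only on the eigenvalues. Since $\|\mathbf H\|\le1$,
$$
|\mathcal D_M(\mathbf A)-\mathcal D_M(\mathbf A')|\le\theta\operatorname{tr}|\mathbf A-\mathbf A'|. \tag{9}
$$

For a law $\nu$ on $[0,\infty)$, let $\ell_\nu(p)$ be the integral of its quantile function over $[0,p]$. Write $\ell_{\mathbf A}$ when $\nu$ is the ESD of $\mathbf A$. Thus $M\ell_{\mathbf A}(k/M)$ is the sum of the $k$ smallest eigenvalues. Let $\mathbf A_\nu$ be the diagonal matrix with nondecreasing entries such that $\ell_{\mathbf A_\nu}(k/M)=\ell_\nu(k/M)$ for all $k$.

Suppose that $\mathbf A'$ is diagonal with nondecreasing entries. Let $\mathbb E'$ denote expectation under the law of $\mathbf H$ reweighted by $e^{-\theta L\operatorname{Tr}\mathbf H\mathbf A'\mathbf H^H}$, and put $q_k=\mathbb E'(\mathbf H^H\mathbf H)_{kk}$. The partial derivatives of $\mathcal D_M$ at $\mathbf A'$ are $\theta q_k/M$. Symmetry and concavity give $1\ge q_1\ge\dots\ge q_M\ge q_{M+1}:=0$. The tangent inequality and summation by parts then give
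$$
\mathcal D_M(\mathbf A)-\mathcal D_M(\mathbf A')\le\theta\sum_{k=1}^M(q_k-q_{k+1})\big[\ell_{\mathbf A}(k/M)-\ell_{\mathbf A'}(k/M)\big]. \tag{10}
$$

We also use the following theorem of Guionnet and Zeitouni [23]. Let $\mathbf B_n,\mathbf C_n$ be Hermitian with bounded norms and convergent ESDs, and let $\mathbf U$ be Haar unitary. Then $n^{-2}\log\mathbb E\exp(n\operatorname{Tr}\mathbf B_n\mathbf U\mathbf C_n\mathbf U^H)$ has a limit that depends only on the limiting ESDs. Consequently, if $\|\mathbf A\|$ is bounded and the ESD of $\mathbf A$ tends to $\nu$, then $\mathcal D_M(\mathbf A)$ tends to a number $\mathcal D(\nu)$.

### D. Problem Formulation

The functions in (5) are nonincreasing in $R$. We seek their limits as $R\downarrow0$, and write $E(0^+)$ when the two agree. Plotkin averaging finds a good pair with $\operatorname{tr}\mathbf A_{ij}\le2+o(1)$, so (8) and (10) give the classical bound $E_{\sup}(R)\le\mathcal D(\delta_2)$. The question is which spectrum should replace $\delta_2$.

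## III. Main Results

**Assumption A.** The dimensions grow with fixed ratios $y_1,y_2>0$ and $\beta\ge1$, where $y_1+y_2\le1$. The noise level $\sigma>0$ is fixed.

Put $\kappa=(\beta-1)/(\beta+1)$ and $b=2(\beta+1)/\beta$. We use the laws
$$
\nu_{\rm P}(ds)=\frac{\beta+1}{2\pi s}\sqrt{\frac{s-\kappa^2b}{b-s}}\,ds,\qquad \kappa^2b<s<b, \tag{11}
$$
$$
\nu_{\rm H}(ds)=\frac{\sqrt{\beta^2s(4-s)-4(\beta-1)^2}}{\pi s(4-s)}\,ds,\qquad |s-2|<\frac{2\sqrt{2\beta-1}}\beta. \tag{12}
$$
Let $\nu_{\rm G}$ be the Marchenko–Pastur law of ratio $1/\beta$, dilated by $2$. All three laws have mean $2$. The limiting ESD of $\mathbf A_{12}$ is $\nu_{\rm H}$ for Haar codewords with orthogonal rows, and $\nu_{\rm G}$ for spherical Gaussian codewords. For $\beta=1$, both (11) and (12) are the arcsine law
$$
\nu_{\rm arc}(ds)=\frac{ds}{\pi\sqrt{s(4-s)}},\qquad \ell_{\nu_{\rm arc}}(p)=2p-\frac2\pi\sin\pi p.
$$

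### A. The Free Plotkin Bound

**Theorem 1.** Fix $\beta\ge1$, $R>0$, and $\varepsilon>0$. For all sufficiently large $M$, every codebook satisfying (4) with $G\ge e^{MLR}$ has two messages $i\ne j$ such that
$$
\ell_{\mathbf A_{ij}}(p)\le\ell_{\nu_{\rm P}}(p)+\varepsilon\quad\text{for all }p\in[0,1]. \tag{13}
$$

*Proof:* See Appendix A. ∎

**Remark 1 (Sharpness).** For $\beta=1$, the bound is sharp for all $p$ at once. Lemma 4 in Appendix B, applied to $f(\mathbf A)=-\sup_p|\ell_{\mathbf A}(p)-\ell_{\nu_{\rm arc}}(p)|$, gives codebooks of positive rate in which every pair is within $\varepsilon$ of the arcsine curve.

For $\beta>1$, one cannot in general replace $\nu_{\rm P}$ by $\nu_{\rm H}$ in (13). Take $\beta=7/4$ and block diagonal codewords with two Haar blocks. Give each block $M/2$ rows, with aspect ratios $1$ and $5/2$ and relative row energies $18/19$ and $20/19$. The limiting ESD of a difference has mean $2$ and right endpoint $72/19<3.79$. The right endpoint of $\nu_{\rm H}$ exceeds $3.80$. The block construction therefore has a larger $\ell(p)$ for some $p$ near $1$. The proof of Lemma 4, applied to both blocks, preserves this advantage at a small positive rate.

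### B. Upper and Lower Bounds for the Error Exponent

**Theorem 2.** Under Assumption A, for every $R>0$,
$$
\mathcal D(\nu_{\rm H})-R-\frac{\sqrt{12R}}{\sigma^2}\le E_{\inf}(R)\le E_{\sup}(R)\le\mathcal D(\nu_{\rm P})<\mathcal D(\delta_2). \tag{14}
$$
If $\beta=1$, then
$$
E(0^+)=\mathcal D(\nu_{\rm arc})>\mathcal D(\nu_{\rm G}). \tag{15}
$$

*Proof:* See Appendix B. ∎

The value in (15) is the limit of one specified spherical integral and involves no optimization. We do not have an elementary formula for it at finite SNR.

**Proposition 1 (Small codebooks).** Under Assumption A, let $G\to\infty$ with $G\le\log_2M$. The optimal error probability with $G$ messages is $\exp\{-ML(\mathcal D(\delta_2)+o(1))\}$.

*Proof:* See Appendix B. ∎

**Remark 2 (Comparison with memoryless channels).** Proposition 1 and (14) show that the reliability jumps at zero rate, for every SNR and every $\beta\ge1$. The conclusion of [8] thus fails when the dimension of the channel grows with the blocklength.

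**Remark 3 (Comparison with the Gaussian codebook).** For the spherical Gaussian codebook of [4], [5], $\mathcal D_M(\mathbf A_{12})\to\mathcal D(\nu_{\rm G})$ in probability. By Markov's inequality, with probability tending to one, all but $o(G^2)$ pairs have distance $\mathcal D(\nu_{\rm G})+o(1)$. By (8), its exponent is then at most $\mathcal D(\nu_{\rm G})$, even after any expurgation that keeps a fixed fraction of the codewords. For $\beta=1$, (15) shows that it is strictly suboptimal at all sufficiently small rates.

### C. Comparison With Rayleigh Channels

**Theorem 3.** Let $\mathbf H$ have independent $\mathcal{CN}(0,1/M)$ entries, and let the noise power be $\bar\sigma^2$. For all fixed $c>0$, $\beta\ge1$, and $\bar\sigma>0$,
$$
E(0^+)=\frac c\beta\,\Gamma\Big(\frac\beta{4\bar\sigma^2}\Big),\qquad\Gamma(t)=\int\log(1+ts)\,\nu_{\rm H}(ds). \tag{16}
$$
In terms of a parameter $u\in(0,1/2)$,
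$$
t=\frac{u(\beta-u)}{(1-2u)(\beta-2u)},\qquad\Gamma(t)=\beta\log\frac{(\beta-u)^2}{\beta(\beta-2u)}-\log(1-2u). \tag{17}
$$

*Proof:* See Appendix C. ∎

For $\beta=1$, this reads $E(0^+)=2c\log\frac{1+\sqrt{1+\bar\sigma^{-2}}}2$.

### D. High SNR Approximation

Put $g(\nu)=\exp\int\log s\,\nu(ds)$ and $\Theta=-\int_0^1\!\int_0^1\log(1-y_1u-y_2v)\,du\,dv$.

**Proposition 2.** Consider the Jacobi channel under Assumption A, and let $\sigma\to0$ after the limits in $M$ and $R$. Both $E_{\inf}(0^+)$ and $E_{\sup}(0^+)$ equal $\mathcal D(\nu_{\rm H})+o(1)$. For $\nu\in\{\nu_{\rm H},\nu_{\rm G},\delta_2\}$,
$$
\mathcal D(\nu)=\frac c\beta\Big[\log\frac{\beta y_2\,g(\nu)}{4\sigma^2}+\Theta\Big]+o(1). \tag{18}
$$
With the convention $0^0=1$,
$$
g(\nu_{\rm H})=\frac{2(\beta-\frac12)^{2\beta-1}}{\beta^\beta(\beta-1)^{\beta-1}},\qquad g(\nu_{\rm G})=\frac{2\beta^{\beta-1}}{e(\beta-1)^{\beta-1}},\qquad g(\delta_2)=2. \tag{19}
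$$

*Proof:* See Appendix C. ∎

**Remark 4 (Number of available channels).** Under the normalization $\sigma^2=y_2\bar\sigma^2$ of [5], the explicit part of (18) depends on $n$ only through $\Theta$, which decreases to zero as $n/M$ grows. At high SNR, additional unaddressed channels therefore reduce the zero-rate reliability toward its Rayleigh value. The same trend was found near capacity in [5].

## IV. Numerical Results

By (18), a ratio of geometric means acts as a shift in SNR. The table evaluates (19) directly, without simulation.

| $\beta$ | $g(\nu_{\rm G})$ | $g(\nu_{\rm H})$ | Gain of optimal codes over $\mathcal D(\nu_{\rm G})$ | Loss relative to $\mathcal D(\delta_2)$ |
|---|---|---|---|---|
| 1 | 0.736 | 1.000 | 1.33 dB | 3.01 dB |
| 2 | 1.472 | 1.688 | 0.59 dB | 0.74 dB |
| 4 | 1.744 | 1.862 | 0.28 dB | 0.31 dB |

Both effects are largest for the shortest codewords. For $L=M$ and high SNR, any positive rate asymptotically requires at least twice the power to match the exponent of a small codebook.

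## V. Conclusion

A positive rate forces some codeword differences to behave like differences of free operators, which limits how flat their spectra can be. For $L=M$, this gives the exact zero-rate reliability of the large Jacobi channel, and Haar unitary codewords attain it. For $L>M$, the finite-SNR value for the Jacobi channel remains between the bounds in (14). We have not treated $L<M$, the exact exponent at a fixed positive rate, or the gap in (1).

## Appendix A: Proof of Theorem 1

Let $\mathbf X_1,\dots,\mathbf X_G$ be Hermitian $d\times d$ matrices, and let $\mu$ be a law on the indices. Take the free product of two copies of the algebra of matrix-valued functions of $i\sim\mu$, amalgamated over the constant matrices [24]. It has a conditional expectation $\mathsf E$ onto $\mathbb C^{d\times d}$. This map equals $\mathbb E_\mu$ on each copy and vanishes on alternating products of centered elements. The functional $\tau=\operatorname{tr}\circ\,\mathsf E$ is a tracial state.

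Let $\mathsf x,\mathsf x'$ be the two copies of $i\mapsto\mathbf X_i$, and let $\varrho_\mu$ be the spectral law of $\mathsf x-\mathsf x'$ under $\tau$.

### Step 1: Every large family contains an almost free pair

**Lemma 1.** Fix $\alpha,\eta>0$ and an integer $k$. Let $d$ be sufficiently large, $G\ge e^{\alpha d^2}$, and $\|\mathbf X_i\|\le1$ for all $i$. Then there is a law $\mu$ with the following property. For independent $i,j\sim\mu$, with probability at least $1-\eta$, we have $i\ne j$ and the first $k$ moments of the ESD of $\mathbf X_i-\mathbf X_j$ are within $\eta$ of those of $\varrho_\mu$.

*Proof:*

*a) Reduction to centered products.* A *term* is a formal expression built from the symbols $1$ and $x$ by products and by the operation $\mathsf E$. Its *depth* is the largest number of nested $\mathsf E$'s. Reading $\mathsf E$ as $\mathbb E_\mu$ turns a term $e$ into a function $e^\mu(i)$ with $\|e^\mu(i)\|\le1$.

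Expand a power of $\mathbf X_i-\mathbf X_j$. After inserting identities, each word has the form $e_1(i)e_2(j)\cdots e_{2r}(j)$. It differs from the product of the centered factors $e_l-\mathsf Ee_l$ by a signed sum of words that have at least one constant factor. Under a trace, such a factor merges with its cyclic neighbors into one term.

By induction on $r$, each of the first $k$ moments is therefore a fixed signed sum of:

- traces of alternating centered products of even length;
- traces of single terms.

The same formal identity holds for $\tau$ and $\mathsf x-\mathsf x'$. There the centered products contribute zero, and a single term $e$ contributes $\mathbb E_\mu\operatorname{tr}e^\mu$.

Let $\mathcal F$ be the finite set of terms that occur, together with their subterms, and let $J$ be their largest depth. Both depend only on $k$. It suffices to find $\mu$ with small atoms under which the centered products and the centered single terms have small normalized traces.

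*b) One tilting step.* Let $\mu_0$ have full support, let $\phi$ map the indices into the unit ball of a real Hilbert space, and let $\lambda>0$. Choose $\mu$ to maximize $\lambda\|\mathbb E_\mu\phi\|^2-\mathrm{KL}(\mu\|\mu_0)$, and put $v=\mathbb E_\mu\phi$.

The bound $\|w\|^2\ge2\langle v,w\rangle-\|v\|^2$ is an equality at $w=v$. Hence $\mu$ also maximizes $\rho\mapsto2\lambda\langle v,\mathbb E_\rho\phi\rangle-\mathrm{KL}(\rho\|\mu_0)$, so $\mu\propto\mu_0e^{2\lambda\langle v,\phi\rangle}$. For every law $\rho$ it follows that
$$
\mathrm{KL}(\rho\|\mu_0)-\mathrm{KL}(\mu\|\mu_0)=\mathrm{KL}(\rho\|\mu)+2\lambda\langle v,\mathbb E_\rho\phi-v\rangle .
$$
By maximality, the left side is at least $\lambda(\|\mathbb E_\rho\phi\|^2-\|v\|^2)$. We obtain
$$
\mu\le e^{4\lambda}\mu_0,\qquad\lambda\|\mathbb E_\rho\phi-\mathbb E_\mu\phi\|^2\le\mathrm{KL}(\rho\|\mu). \tag{20}
$$
For a unit vector $w$ and $t>0$, let $\rho$ be $\mu$ conditioned on $\langle\phi-v,w\rangle\ge t$. Then (20) shows that this event has probability at most $e^{-\lambda t^2}$.

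*c) Iteration.* The functions $e^\mu$ change when $\mu$ is tilted, so we tilt repeatedly with decreasing strength. Fix $0<\gamma\le1/9$ and put
$$
\lambda_t=\gamma^t\alpha d^2,\qquad\phi^\mu=|\mathcal F|^{-1/2}(e^\mu)_{e\in\mathcal F},
$$
with the norm $\|\cdot\|_2$ on each component. Let $\mu_0$ be uniform. For $1\le t\le J+1$, obtain $\mu_t$ by applying b) to $\mu_{t-1}$, $\phi^{\mu_{t-1}}$, and $\lambda_t$. Set $\mu=\mu_{J+1}$. By (20), every atom of $\mu$ has mass at most $e^{-\alpha d^2/2}$.

We claim that, if $e\in\mathcal F$ has depth at most $t$ and $t\le J$, then
$$
\max_i\|e^{\mu_{t+1}}(i)-e^{\mu_t}(i)\|_2\le C_k\sqrt\gamma. \tag{21}
$$
We use induction on the structure of $e$. The claim is clear for $1$ and $x$. It passes to products because all factors are contractions. If $e=\mathsf Ef$, then $f$ has depth at most $t-1$. By induction, $f^{\mu_{t+1}}$ and $f^{\mu_t}$ are uniformly within $O(\sqrt\gamma)$ of $f^{\mu_{t-1}}$. Moreover, (20) gives
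$$
\|\mathbb E_{\mu_{t+1}}f^{\mu_{t-1}}-\mathbb E_{\mu_t}f^{\mu_{t-1}}\|_2^2\le\frac{|\mathcal F|\,\mathrm{KL}(\mu_{t+1}\|\mu_t)}{\lambda_t}\le4|\mathcal F|\gamma.
$$
This proves (21).

Put $\mathbf Y_e=e^{\mu_J}-\mathbb E_\mu e^{\mu_J}$. By (21), replacing each centered factor in a) by the corresponding $\mathbf Y_e$ changes the normalized traces by $O_k(\sqrt\gamma)$. The tail bound of the last tilting step applies to $\mathbf Y_e$, and $\lambda_{J+1}$ is proportional to $d^2$. Hence, for each $p\ge1$,
$$
\mathbb E_\mu|\operatorname{Tr}\mathbf Y_e\mathbf B^H|^p\le C(p,k,\alpha,\gamma)\quad\text{whenever }\|\mathbf B\|_2\le2. \tag{22}
$$
The trace in (22) is unnormalized, and the constant does not depend on $d$.

*d) The centered traces are small.* Single terms are covered by (22) with $\mathbf B=\mathbf I$. Now let $\mathbf Y_1,\dots,\mathbf Y_r$ and $\mathbf Z_1,\dots,\mathbf Z_r$ be among the $\mathbf Y_e$, and put
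$$
T=\operatorname{Tr}\mathbf Y_1(i)\mathbf Z_1(j)\cdots\mathbf Y_r(i)\mathbf Z_r(j).
$$
In the entrywise expansion of $|T|^2$, each summation index occurs once among the $\mathbf Y$'s and once among the $\mathbf Z$'s. Thus $|T|^2$ is the bilinear pairing of the tensor $\mathcal Y(i)=\bigotimes_l\mathbf Y_l(i)\otimes\overline{\mathbf Y_l(i)}$ with a coordinate permutation of the analogous tensor $\mathcal Z(j)$. Independence and the Cauchy–Schwarz inequality give
$$
\mathbb E|T|^2\le\|\mathbb E\mathcal Y\|_F\,\|\mathbb E\mathcal Z\|_F.
$$
For independent $i,i'\sim\mu$,
$$
\|\mathbb E\mathcal Y\|_F^2=\mathbb E\prod_{l=1}^r\big|\operatorname{Tr}\mathbf Y_l(i)\mathbf Y_l(i')^H\big|^2.
$$
Conditioning on $i'$ and using Hölder's inequality and (22) bounds this independently of $d$. The same holds for $\mathcal Z$.

Each moment error therefore has $L^2$ norm at most $C_k'\sqrt\gamma+C'(k,\alpha,\gamma)/d$. Choose $\gamma$ small and then $d$ large, and apply Chebyshev's inequality. ∎

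### Step 2: A half-plane inequality for free differences

**Lemma 2.** For every $\mu$, the law $\varrho=\varrho_\mu$ satisfies
$$
\operatorname{Re}\int\frac z{z-t}\,\varrho(dt)\ge0\quad\text{for all }z\in\mathbb C^+. \tag{23}
$$

*Proof:* Put $\mathbf G=\mathsf E(z-\mathsf x+\mathsf x')^{-1}$ and $\mathbf F=\mathbf G^{-1}$. Apply the subordination theorem [18, Theorem 2.2] to the free self-adjoint elements $\mathsf x$ and $-\mathsf x'$. It gives deterministic matrices $\boldsymbol\omega_1,\boldsymbol\omega_2$ with $\mathbf V_a:=\operatorname{Im}\boldsymbol\omega_a\succ0$ such that
$$
\mathbb E\mathbf Q_1=\mathbb E\mathbf Q_2=\mathbf G,\qquad\boldsymbol\omega_1+\boldsymbol\omega_2=\mathbf F+z\mathbf I, \tag{24}
$$
where $\mathbf Q_1=(\boldsymbol\omega_1-\mathbf X_i)^{-1}$, $\mathbf Q_2=(\boldsymbol\omega_2+\mathbf X_i)^{-1}$, and $i\sim\mu$. Because the two copies have the same distribution, we may use the same sample $i$ in both resolvents.

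Taking imaginary parts in (24) gives
$$
\mathbb E\,\mathbf Q_a\mathbf V_a\mathbf Q_a^H=-\operatorname{Im}\mathbf G=\mathbf G\big(\mathbf V_1+\mathbf V_2-(\operatorname{Im}z)\mathbf I\big)\mathbf G^H.
$$
After centering,
$$
\mathbb E\,\underline{\mathbf Q}_a\mathbf V_a\underline{\mathbf Q}_a^H\preceq\mathbf G\mathbf V_{3-a}\mathbf G^H,\qquad a=1,2. \tag{25}
$$
The identity $\mathbf Q_1+\mathbf Q_2=\mathbf Q_1(\boldsymbol\omega_1+\boldsymbol\omega_2)\mathbf Q_2$ gives, in the same way,
$$
\mathbf B:=\mathbf I-z\mathbf G=\mathbb E\big[\mathbf F\underline{\mathbf Q}_1(\mathbf F+z\mathbf I)\underline{\mathbf Q}_2\big]. \tag{26}
$$

Define $\mathcal N_a(\mathbf T)=\|\mathbf V_a^{-1/2}\mathbf T\mathbf V_a^{1/2}\|_F^2$. By (26), $\mathcal N_2(\mathbf B)=\mathbb E\operatorname{Tr}\mathbf P_1\mathbf P_2$, where
$$
\mathbf P_1=\mathbf V_2^{1/2}\mathbf B^H\mathbf V_2^{-1}\mathbf F\underline{\mathbf Q}_1\mathbf V_1^{1/2},\qquad\mathbf P_2=\mathbf V_1^{-1/2}(\mathbf F+z\mathbf I)\underline{\mathbf Q}_2\mathbf V_2^{1/2}.
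$$
By (25), $\mathbb E\|\mathbf P_1\|_F^2\le\mathcal N_2(\mathbf B)$ and $\mathbb E\|\mathbf P_2\|_F^2\le\mathcal N_1(\mathbf I+z\mathbf G)$. The Cauchy–Schwarz inequality gives the first of the two bounds
$$
\mathcal N_2(\mathbf I-z\mathbf G)\le\mathcal N_1(\mathbf I+z\mathbf G),\qquad\mathcal N_1(\mathbf I-z\mathbf G)\le\mathcal N_2(\mathbf I+z\mathbf G).
$$
The second follows by exchanging the indices $1$ and $2$. For either $a$,
$$
\mathcal N_a(\mathbf I+z\mathbf G)-\mathcal N_a(\mathbf I-z\mathbf G)=4\operatorname{Re}\operatorname{Tr}z\mathbf G.
$$
Adding the two bounds therefore gives $\operatorname{Re}\operatorname{Tr}z\mathbf G\ge0$, which is (23). ∎

### Step 3: From the half-plane inequality to majorization

**Lemma 3.** Let $\nu$ be a law on $[0,\infty)$ with mean at most $2$, and put $\xi=\kappa\delta_0+(1-\kappa)\nu$. If $m(\zeta)=\int\frac\zeta{\zeta-s}\,\xi(ds)$ has nonnegative real part on $\mathbb C^+$, then $\ell_\nu\le\ell_{\nu_{\rm P}}$.

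*Proof:* The case $\nu=\delta_0$ is trivial. Otherwise dilate $\nu$ to have mean $2$, which preserves the hypothesis and can only increase $\ell_\nu$. The mean of $\xi$ is then $2(1-\kappa)=b(1-\kappa^2)/2$. By Stieltjes inversion, the transform $m_{\rm P}$ of $\xi_{\rm P}=\kappa\delta_0+(1-\kappa)\nu_{\rm P}$ satisfies
$$
m_{\rm P}(\zeta)^2=\frac{\zeta-\kappa^2b}{\zeta-b}.
$$

We use Nevanlinna's criterion. An analytic map $h:\mathbb C^+\to\mathbb C^-$ with $\jmath y\,h(\jmath y)\to1$ as $y\to\infty$ is the Cauchy transform of a probability law. The law is supported on $[0,\infty)$ if $h$ extends continuously to $(-\infty,0)$ with real values.

On $\mathbb C^+$ we have $\operatorname{Im}m<0$, and $\operatorname{Re}m>0$ by the open mapping theorem. Hence
$$
\varphi=b+\frac{b(1-\kappa^2)}{m^2-1}=b\,\frac{m^2-\kappa^2}{m^2-1}
$$
maps $\mathbb C^+$ to itself. It is negative on $(-\infty,0)$, where $\kappa<m<1$. Along the imaginary and negative axes, $\zeta(m(\zeta)-1)$ tends to the mean of $\xi$, so $\varphi(\zeta)/\zeta\to1$. Also $m_{\rm P}\circ\varphi=m$, because both sides lie in $\mathbb C^-$ and have the same square.

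By the criterion, $1/\varphi$ is the Cauchy transform of a law on $[0,\infty)$. Therefore $\operatorname{Im}(\zeta/\varphi(\zeta))\le0$ on $\mathbb C^+$. For each $s\ge0$, the criterion now shows that
$$
h_s(\zeta)=\frac1{\zeta-s\zeta/\varphi(\zeta)}
$$
is the Cauchy transform of a law $\chi_s$ on $[0,\infty)$. By monotone convergence, its mean is
$$
\lim_{\zeta\to-\infty}\zeta\big(\zeta h_s(\zeta)-1\big)=\lim_{\zeta\to-\infty}\frac{s\zeta}{\varphi(\zeta)-s}=s.
$$
Finally, $\int h_s(\zeta)\,\xi_{\rm P}(ds)=m_{\rm P}(\varphi(\zeta))/\zeta=m(\zeta)/\zeta$. Hence $\xi=\int\chi_s\,\xi_{\rm P}(ds)$.

Jensen's inequality gives $\int\min(s,u)\,d\nu\le\int\min(s,u)\,d\nu_{\rm P}$ for every $u\ge0$. The lemma follows from
$$
\ell_\nu(p)=\sup_{u\ge0}\Big[\int\min(s,u)\,\nu(ds)-(1-p)u\Big].\qquad∎
$$

### Step 4: Application to a codebook

Suppose that Theorem 1 fails for codebooks with arbitrarily large $M$. Put $d=M+L$ and
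$$
\mathbf T_i=\frac1{\sqrt L}\begin{bmatrix}\mathbf 0&\mathbf S_i\\\mathbf S_i^H&\mathbf 0\end{bmatrix}. \tag{27}
$$
Then $\operatorname{tr}\mathbf T_i^2\le1$, and $G\ge e^{\alpha d^2}$ with $\alpha=R\beta/(1+\beta)^2$.

Fix an integer $K\ge1$. Obtain $K\mathbf X_i$ from $\mathbf T_i$ by setting to zero all eigenvalues of modulus greater than $K$. This change has rank at most $d/K^2$. By interlacing, the distribution functions of the ESDs of $\mathbf T_i-\mathbf T_j$ and $K(\mathbf X_i-\mathbf X_j)$ differ by at most $2/K^2$.

By compactness, there are $k$ and $\eta<1/(2K+1)$ such that any two laws on $[-2,2]$ whose first $k$ moments agree within $\eta$ have Lévy distance at most $1/K^2$. Choose a failing codebook large enough for Lemma 1, and let $\mu$ be the resulting law. For independent $i,j\sim\mu$,
$$
\mathbb E\operatorname{tr}\mathbf A_{ij}=\frac2{ML}\big(\mathbb E\|\mathbf S_i\|_F^2-\|\mathbb E\mathbf S_i\|_F^2\big)\le2.
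$$
Thus $\operatorname{tr}\mathbf A_{ij}\le2+1/K$ with probability at least $1/(2K+1)$. Some pair $i\ne j$ satisfies both this bound and the conclusion of Lemma 1. Call its matrix $\mathbf A^{(K)}$. Property (23) is invariant under dilation. By Lemma 2, the ESD of $\mathbf T_i-\mathbf T_j$ is therefore within Lévy distance $3/K$ of a law satisfying (23).

Let $K\to\infty$ along a subsequence on which the ESD of $\mathbf A^{(K)}$ converges to a law $\nu$, whose mean is at most $2$. The eigenvalues of $\mathbf T_i-\mathbf T_j$ are the signed square roots of those of $\mathbf A^{(K)}$, together with $L-M$ zeros. Their limiting law is symmetric, and its image under $t\mapsto t^2$ is $\kappa\delta_0+(1-\kappa)\nu$. It satisfies (23), because the integrand there is bounded and continuous.

With $\zeta=z^2$, this is the hypothesis of Lemma 3. Hence $\limsup_K\ell_{\mathbf A^{(K)}}(p)\le\ell_{\nu_{\rm P}}(p)$ for $p<1$. The trace bound gives the same inequality at $p=1$. The functions are nondecreasing and $\ell_{\nu_{\rm P}}$ is continuous, so the inequality is uniform in $p$. Thus (13) holds for large $K$, a contradiction. ∎

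## Appendix B: Proofs of Theorem 2 and Proposition 1

### Step 1: Converse

Apply Theorem 1, with rate $R/2$, to the good messages of any code. By (10), the resulting pair satisfies $\mathcal D_M(\mathbf A_{ij})\le\mathcal D_M(\mathbf A_{\nu_{\rm P}})+\theta\varepsilon$. Now (8) gives $E_{\sup}(R)\le\mathcal D(\nu_{\rm P})+\theta\varepsilon$ for every $\varepsilon>0$.

### Step 2: Achievability

Let $\mathbf U,\mathbf U'$ be the first $M$ rows of independent $L\times L$ Haar unitary matrices, and put $\mathbf A=(\mathbf U-\mathbf U')(\mathbf U-\mathbf U')^H$. Then $2\mathbf I-\mathbf A$ is distributed as the $M\times M$ corner of $\mathbf V+\mathbf V^H$, with $\mathbf V$ Haar unitary of size $L$.

The ESD of $\mathbf V+\mathbf V^H$ tends to the arcsine law on $[-2,2]$, whose $R$-transform is $(\sqrt{1+4h^2}-1)/h$. By asymptotic freeness and the compression rule [25, Lectures 14 and 23], passing to the corner replaces $h$ by $h/\beta$. The ESD of $\mathbf A$ therefore converges in probability to the law whose Cauchy transform $h$ satisfies
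$$
\big((\zeta-2)h-1+\beta\big)^2=\beta^2+4h^2.
$$
In terms of $\psi=\zeta h-1$, this is
$$
\zeta\psi(2\beta+\psi)=4(1+\psi)(\beta+\psi). \tag{28}
$$
Stieltjes inversion gives (12). Since $\|\mathbf A\|\le4$, we have $\mathbb E\mathcal D_M(\mathbf A)\to\mathcal D(\nu_{\rm H})$.

**Lemma 4.** Fix $R,\lambda>0$ and $t>4\lambda\sqrt{12R}$. For all large $M$ and every $f$ with $|f(\mathbf B)-f(\mathbf B')|\le\lambda\operatorname{tr}|\mathbf B-\mathbf B'|$, there is a codebook of size $G=\lceil e^{MLR}\rceil$ with $\mathbf S_i\mathbf S_i^H=L\mathbf I$ and $f(\mathbf A_{ij})\ge\mathbb Ef(\mathbf A)-t$ for all $i\ne j$.

*Proof:* By right invariance we may fix $\mathbf U'$. Since $\|\mathbf U-\mathbf U'\|_F\le2\sqrt M$, the map $\mathbf U\mapsto f(\mathbf A)$ is $4\lambda/\sqrt M$-Lipschitz in the Frobenius norm.

By [26, Corollary 17], a $K$-Lipschitz function of independent Haar unitary matrices of size at least $L$ falls $t$ below its mean with probability at most $e^{-Lt^2/(12K^2)}$. Here this bound is $e^{-MLt^2/(192\lambda^2)}$, which is less than $1/(2G)$ for large $M$.

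Draw $2G$ independent codewords $\sqrt L\,\mathbf U$. The expected number of violating pairs is at most $G$. Choose a realization with at most $G$ such pairs, delete one codeword from each, and keep $G$ of the remaining codewords. ∎

By (9), Lemma 4 applies with $f=\mathcal D_M$ and $\lambda=\theta$. Together with (7), it gives the first inequality in (14).

### Step 3: Strict inequalities

**Lemma 5.** Let $\nu\ne\nu'$ be compactly supported laws on $[0,\infty)$ with $\ell_\nu\le\ell_{\nu'}$, where $\nu'$ has no atoms. Under Assumption A, $\mathcal D(\nu)<\mathcal D(\nu')$.

*Proof:* Use (10) with $\mathbf A=\mathbf A_\nu$ and $\mathbf A'=\mathbf A_{\nu'}=\operatorname{diag}(a_i')$, and put $\mathbf K=\mathbf H^H\mathbf H$. A real rotation of columns $i$ and $j$ preserves the law of $\mathbf H$. Differentiating $\mathbb E[\operatorname{Re}K_{ij}\,e^{-\theta L\operatorname{Tr}\mathbf K\mathbf A'}]$ along this rotation gives
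$$
q_i-q_j=2\theta L(a_j'-a_i')\,\mathbb E'(\operatorname{Re}K_{ij})^2=\theta L(a_j'-a_i')\,\mathbb E'|K_{ij}|^2. \tag{29}
$$
The second equality uses invariance under column phases.

Choose an interval $[p_1,p_2]\subset(0,1)$ on which $\ell_{\nu'}-\ell_\nu\ge c_1>0$. Fix $0<\eta<\frac13\min(p_2-p_1,c)$ and put $r=\lfloor\eta M\rfloor$. Let $I$ and $J$ consist of the first and last $r$ integers in $[p_1M,p_2M]$. The quantile function of $\nu'$ is strictly increasing, so $a_j'-a_i'\ge c_2>0$ on $I\times J$ for large $M$.

All summands in (10) are nonpositive. Keep those with $i\le k<j$, use (29), and average over $I\times J$. This gives
$$
\mathcal D_M(\mathbf A')-\mathcal D_M(\mathbf A)\ge\theta^2c_1c_2\frac L{r^2}\,\mathbb E'T,\qquad T=\|\mathbf H_I^H\mathbf H_J\|_F^2,
$$
where $\mathbf H_I$ and $\mathbf H_J$ are the corresponding column blocks. It remains to bound $\mathbb E'T/n$ away from zero.

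By (3) and $\Lambda\le n^{MN}$, the reweighted density of $\mathbf H$ is at most $e^{Cn^2}$ times the density of a matrix with independent $\mathcal{CN}(0,1/n)$ entries. For that Gaussian matrix and any $u>0$,
$$
\mathbb Ee^{-unT}=\mathbb E\det(\mathbf I+u\mathbf H_I^H\mathbf H_I)^{-r}\le\Big(\frac n{u(N-2r)}\Big)^{r^2}.
$$
The inequality holds because $\det(n\mathbf H_I^H\mathbf H_I)$ is a product of independent Gamma variables with shapes $N,\dots,N-r+1$. By Jensen's inequality,
$$
e^{-un\mathbb E'T}\le e^{Cn^2}\Big(\frac3{uy_1}\Big)^{r^2}\le e^{-n^2}
$$
for a sufficiently large constant $u$ and all large $M$. Hence $\mathbb E'T\ge n/u$. ∎

Let $\nu'$ be the image of $\nu_{\rm P}$ under $s\mapsto(s+2)/2$. Then $\ell_{\nu_{\rm P}}\le\ell_{\nu'}\le\ell_{\delta_2}$, so Lemma 5 and (10) give $\mathcal D(\nu_{\rm P})<\mathcal D(\nu')\le\mathcal D(\delta_2)$. This completes (14).

For $\beta=1$, the equality in (15) follows by letting $R\downarrow0$. In this case $\nu_{\rm G}$ is the law of the square of a semicircular variable of variance $2$. The Cauchy transform $h$ of that variable satisfies $zh=1+2h^2$ and $2|h|^2\le1$, so (23) holds. Lemmas 3 and 5 give $\mathcal D(\nu_{\rm G})<\mathcal D(\nu_{\rm arc})$. Theorem 2 is proved. ∎

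### Step 4: Small codebooks

Among $G'\ge G/2$ good messages, the average of $\operatorname{tr}\mathbf A_{ij}$ over distinct pairs is at most $2G'/(G'-1)$. Since $\ell_{\mathbf A}(p)\le p\operatorname{tr}\mathbf A$, the converse in Proposition 1 follows from (8) and (10).

For achievability, take $G$ anticommuting Hermitian unitary matrices $\mathbf C_i$ of size $r=2^{\lfloor G/2\rfloor}\le\sqrt M$, as given by the Clifford algebra. Let $\mathbf S_i$ be $\sqrt L\,\mathbf C_i\otimes\mathbf I_{\lfloor M/r\rfloor}$, padded with zeros. Since $(\mathbf C_i-\mathbf C_j)^2=2\mathbf I$, all but at most $\sqrt M$ eigenvalues of $\mathbf A_{ij}$ equal $2$, and the rest are zero. The result follows from (7). ∎

## Appendix C: Proofs of Theorem 3 and Proposition 2

### Step 1: A determinant bound

Put $2u=t\Gamma'(t)=-\psi(-1/t)\in(0,1)$. Then (28) gives the first formula in (17). Integrating $d\Gamma=2u\,d\log t$ from $u=0$ gives the second.

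**Lemma 6.** Let $\beta\ge1$ and $t>0$. Every codebook satisfying (4) with $G\ge2e^{M\Gamma(t)}$ has two messages $i\ne j$ with $\det(\mathbf I+t\mathbf A_{ij})\le2e^{M\Gamma(t)}$.

*Proof:* Put $w_1=\frac{1-u}{1-2u}$ and $w_2=\frac{\beta-u}{\beta-2u}$. With $\mathbf T_i$ as in (27), define
$$
\mathbf V=\operatorname{diag}(w_1\mathbf I_M,w_2\mathbf I_L)-\tfrac12\mathbf I,\qquad\mathbf Z_i=\mathbf V^{-1/2}\big(\tfrac12\mathbf I+\jmath\sqrt t\,\mathbf T_i\big)\mathbf V^{-1/2}.
$$
The matrices $\mathbf K_i=(\mathbf Z_i+\mathbf I)^{-1}(\mathbf Z_i-\mathbf I)$ satisfy
$$
\mathbf I-\mathbf K_i\mathbf K_j^H=2(\mathbf Z_i+\mathbf I)^{-1}(\mathbf Z_i+\mathbf Z_j^H)(\mathbf Z_j^H+\mathbf I)^{-1}.
$$
The case $i=j$ shows that $\|\mathbf K_i\|<1$. Taking determinants gives
$$
\det(\mathbf I-\mathbf K_i\mathbf K_j^H)^{-1}=\frac{\Delta_i\Delta_j}{\det(\mathbf I+t\mathbf A_{ij})},\qquad\Delta_i=\frac{w_1^Mw_2^L}{\sqrt{\det2\mathbf V}}\det\Big(\mathbf I+\frac{t\,\mathbf S_i\mathbf S_i^H}{Lw_1w_2}\Big).
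$$
By (4) and the arithmetic-geometric mean inequality, the last determinant is at most $(1+t/(w_1w_2))^M=(1-u)^{-M}$. Then (17) gives $\Delta_i^2\le e^{M\Gamma(t)}$.

Expanding the inverse determinant in symmetric tensor powers gives
$$
\sum_{i,j}\det(\mathbf I-\mathbf K_i\mathbf K_j^H)^{-1}=\sum_{r\ge0}\Big\|\sum_i\operatorname{Sym}^r\mathbf K_i\Big\|_F^2\ge G^2,
$$
where $G^2$ is the term $r=0$. The pairs with $i=j$ contribute at most $Ge^{M\Gamma(t)}\le G^2/2$. Some pair $i\ne j$ therefore contributes at least $1/2$, which proves the lemma. ∎

### Step 2: Rayleigh channels

For the Rayleigh channel, (7) and (8) hold with the same proofs, and
$$
\mathcal D_M(\mathbf A)=\frac c\beta\operatorname{tr}\log(\mathbf I+t\mathbf A),\qquad t=\frac\beta{4\bar\sigma^2}.
$$
Lemma 6, applied to the good messages, gives $E_{\sup}(R)\le\frac c\beta\Gamma(t)$ for every $R>0$. Lemma 4 with $\lambda=ct/\beta$ gives $E_{\inf}(R)\ge\frac c\beta\Gamma(t)-O(\sqrt R)$ as $R\downarrow0$. This proves Theorem 3. ∎

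### Step 3: Jacobi channels at high SNR

By (3), $(MN)^{-1}\log(\Lambda/n^{MN})\to-\Theta$. Put
$$
\mathcal G(\mathbf A)=\frac c\beta\big[\operatorname{tr}\log(\theta\beta y_2\mathbf A)+\Theta\big].
$$
We claim that, for small $\sigma$ and uniformly in $\mathbf A\succeq0$,
$$
\mathcal G(\mathbf A)-o(1)\le\mathcal D_M(\mathbf A)\le\mathcal G(\mathbf A+\sigma\mathbf I)+O(\sigma)+o(1), \tag{30}
$$
where $o(1)$ refers to $M\to\infty$.

For the left inequality, bound the determinant in (3) by one and integrate over all $\mathbf H$. For the right inequality, increase $\mathbf A$ to $\mathbf B=\mathbf A+\sigma\mathbf I$. The expectation in (6) becomes
$$
\Lambda\det(\theta L\mathbf B)^{-N}\,\mathbb E\Big[\det(\mathbf I-\widetilde{\mathbf H}^H\widetilde{\mathbf H})^{n-M-N};\ \|\widetilde{\mathbf H}\|<1\Big],
$$
where $\widetilde{\mathbf H}$ is a standard complex Gaussian matrix multiplied on the right by $(\theta L\mathbf B)^{-1/2}$. Since $\theta\mathbf B\succeq\mathbf I/(4\sigma)$, we have $\|\widetilde{\mathbf H}\|^2\le C\sigma$ with probability at least $1/2$, where $C$ depends only on the dimension ratios. The last expectation is thus at least $\frac12(1-C\sigma)^{Mn}$. This proves (30).

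Apply (30) to $\mathbf A_\nu$, noting that $\operatorname{tr}\log\mathbf A_\nu\ge\log g(\nu)$ by Jensen's inequality. Letting $M\to\infty$ and then $\sigma\to0$ gives (18). The value of $g(\nu_{\rm H})$ in (19) is the limit of $e^{\Gamma(t)}/t$ as $u\uparrow1/2$ in (17). The value of $g(\nu_{\rm G})$ is the standard Marchenko–Pastur log-determinant.

Finally, apply Lemma 6 with $t=1/\sigma$. For large $M$, every code of rate $R>0$ has a good pair with
$$
\operatorname{tr}\log(\mathbf A_{ij}+\sigma\mathbf I)\le\int\log(s+\sigma)\,\nu_{\rm H}(ds)+\frac{\log2}M.
$$
By (8), (30), and (18), $E_{\sup}(0^+)\le\mathcal D(\nu_{\rm H})+o(1)$ as $\sigma\to0$. Theorem 2 gives $E_{\inf}(0^+)\ge\mathcal D(\nu_{\rm H})$, which completes the proof of Proposition 2. ∎
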